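# The Optimal Convergence Radius of the Newton Method on a Lie Group

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahony's Newton method on a Lie group is known to converge quadratically near a nondegenerate minimum. Suppose that the Hessian is at least $\lambda>0$ at the minimum, and is $M$-Lipschitz, for a right invariant distance, on the ball of radius $2\lambda/(3M)$ about it. We prove that the unmodified method converges quadratically from every point of this ball, with the same error bound as in Euclidean space. This holds for every Lie group and every norm on its Lie algebra. For inner product norms, the constant $2/3$ cannot be increased on any group of positive dimension. An affine invariant version covers nondegenerate saddle points and regular zeros of maps. For an $N\times N$ symmetric matrix with simple eigenvalues, we show that Mahony's diagonalization algorithm has a convergence radius of exact order $N^{-1/2}$ in the spectral norm, independently of the eigenvalue gaps.

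## 1. INTRODUCTION

The local behavior of the Newton method in a linear space is known precisely. If the Hessian is at least $\lambda$ at a minimum and has Lipschitz constant $M$, then the method converges from every point at distance less than $2\lambda/(3M)$, and no larger radius is valid in general (Rheinboldt, 1978; Traub and Woźniakowski, 1979). Wang (2000) extended this to Lipschitz constants that vary with the distance from the solution. Such bounds determine how accurate an initial estimate must be, and how fast a solution may move in an online computation.

Mahony (1996) introduced a Newton method that moves along one-parameter subgroups of a Lie group, and applied it to the symmetric eigenvalue problem. His main convergence result (Lemma 2.5 there) provides a neighborhood of a nondegenerate minimum on which the error decreases quadratically. The neighborhood and the error constant depend on a canonical coordinate chart and on a remainder in the Baker–Campbell–Hausdorff formula. Owren and Welfert (2000) treated zeros of maps on Lie groups. Mahony and Manton (2002) related Newton methods to the Cartan–Schouten connections, and Manton (2015) gave a general framework for local convergence on manifolds.

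Explicit convergence balls on Lie groups were obtained by Li, Wang, and Dedieu (2009), Wang and Li (2011), He, Wang, and Yao (2013), and Argyros and Hilout (2015). On a general group one can deduce a ball from a Kantorovich criterion. For a normalized Lipschitz constant $L$, this gives the radius $1/(4L)$, against the Euclidean $2/(3L)$. For the Newton method along Riemannian geodesics, the radii of Dedieu, Priouret, and Malajovich (2003) and of Ferreira and Silva (2012) involve the injectivity radius and a constant that measures the spreading of geodesics.

As far as we know, the Euclidean radius has been available for the Lie group method only in special cases, such as abelian groups and bi-invariant metrics. In these cases the exponential map does not expand distances, and the Euclidean argument carries over. Many groups, including the Heisenberg group, $\mathrm{SE}(3)$, and $\mathrm{SL}(2,\mathbb R)$, have no bi-invariant Riemannian metric.

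In this paper we show that noncommutativity causes no loss. For any right invariant length metric $d$ defined by a norm, the errors $r_k=d(\sigma_k,\mu)$ of Mahony's iterates near a nondegenerate minimum $\mu$ with $M$-Lipschitz Hessian satisfy

$$r_{k+1}\le \frac{M r_k^2}{2(\lambda-Mr_k)}\qquad\text{whenever } r_0<\frac{2\lambda}{3M}. \tag{1}$$

No structure constant, curvature, or injectivity radius appears. The proof constructs a path from the new iterate to $\mu$. Along this path the commutator terms combine with the ordinary Newton error to give a convex combination of third derivatives of the cost, taken in different orders. This combination obeys the same bound as a single third derivative.

Section 2 proves (1), in a more general majorant form, and shows that the radius is optimal. Section 3 gives the affine invariant version. Section 4 applies it to the symmetric eigenvalue problem, using the freedom to choose a norm that need not be bi-invariant.

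## 2. CONVERGENCE RADIUS ON LIE GROUPS

Let $G$ be a real Lie group of dimension $n\ge1$, with identity $e$ and Lie algebra $\mathfrak g$. Translations of tangent vectors are written as products. For $X\in\mathfrak g$, let $\tilde X$ be the right invariant vector field

$$\tilde Xf(\sigma)=\frac{d}{dt}f(\exp(tX)\sigma)\Big|_{t=0}.$$

We use the usual bracket on $\mathfrak g$, which is the commutator for matrix groups. Thus

$$\widetilde{[X,Y]}=\tilde Y\tilde X-\tilde X\tilde Y. \tag{2}$$

Fix any norm $|\cdot|$ on $\mathfrak g$. A smooth curve $\sigma(t)$ has length $\int|\dot\sigma\sigma^{-1}|\,dt$, and $d(\sigma,\tau)$ is the infimum of the lengths of curves joining $\sigma$ and $\tau$. This distance is right invariant, induces the topology of $G$, and has compact closed balls. Open balls are denoted by $B(\mu,R)$. One has

$$d(\exp(Q)\mu,\mu)\le|Q|,\qquad \lim_{Q\to0}\frac{d(\exp(Q)\mu,\mu)}{|Q|}=1. \tag{3}$$

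For a real function $\phi$, put

$$\mathscr H_\sigma(Z,Y)=\tilde Z\tilde Y\phi(\sigma),\qquad T_\sigma(Z,X,Y)=\tilde Z\tilde X\tilde Y\phi(\sigma).$$

Neither form is symmetric in general. The following is Algorithm 2.4 of Mahony (1996), written without a basis.

**ALGORITHM 2.1** (Newton method on $G$).

1. Given $\sigma_k$, find $X\in\mathfrak g$ such that
$$\tilde Z\phi(\sigma_k)+\mathscr H_{\sigma_k}(Z,X)=0\quad\text{for all }Z\in\mathfrak g. \tag{4}$$
2. Put $\sigma_{k+1}=\exp(X)\sigma_k$.

Equation (4) says that $\sigma_k$ is a critical point of $\phi+\tilde X\phi$. When $\mathscr H_\sigma$ is nonsingular, we write $X_\sigma$ for the solution at $\sigma$, and $\mathcal N(\sigma)=\exp(X_\sigma)\sigma$.

The error will be compared with a scalar majorant of the kind used by Wang (2000). Let $\lambda>0$, and let $M:[0,R)\to(0,\infty)$ be continuous and nondecreasing. Define

$$m(r)=\lambda-\int_0^rM(\rho)\,d\rho,\qquad \psi(r)=\frac1{m(r)}\int_0^r\rho M(\rho)\,d\rho. \tag{5}$$

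We always take $R$ small enough that $m>0$ on $[0,R)$. For constant $M$, one has $\psi(r)=Mr^2/(2(\lambda-Mr))$.

The first lemma contains the path construction. It does not involve the cost function.

**LEMMA 2.2.** *Let $\sigma:[0,1]\to G$ be a smooth curve with $\sigma(0)=\mu$. Put $u=\dot\sigma\sigma^{-1}$ and $\ell(t)=\int_0^t|u|$, and suppose that $r=\ell(1)<R$. For $s\in[0,1]$, define $c(s,t)\in G$ by*

$$\partial_tc=s\,u(t)\,c,\qquad c(s,0)=e.$$

*Let $X:[0,1]\to\mathfrak g$ be of class $C^1$, and put $E(s,t)=\dot X+u-s[u,X]$. If*

$$\big|\mathrm{Ad}_{c(s,t)}^{-1}E(s,t)\big|\le\frac{M(\ell(t))}{m(\ell(t))}\,|u(t)|\,|X(t)|\qquad(0\le s,t\le1), \tag{6}$$

*then*

$$d\big(\exp(X(1))\sigma(1),\mu\big)\le\psi(r)+\frac{\lambda|X(0)|}{m(r)}.$$

*Proof.* Since $c(0,t)=e$, the case $s=0$ of (6) gives

$$|\dot X|\le\dot\ell\left(1+\frac{M(\ell)}{m(\ell)}|X|\right).$$

The function $|X|$ is Lipschitz and $m'=-M$. Hence $\frac d{dt}\big(m(\ell)|X|\big)\le m(\ell)\dot\ell$ almost everywhere, and so

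$$|X(t)|\le\xi(\ell(t)),\qquad \xi(\rho):=\frac1{m(\rho)}\left(\lambda|X(0)|+\int_0^\rho m\right). \tag{7}$$

Note that $\xi(0)=|X(0)|$ and $\xi'=1+M\xi/m$.

Now define

$$a(s,t)=\exp(sX(t))\,c(s,t),\qquad w=a^{-1}\partial_sa=\mathrm{Ad}_c^{-1}X+c^{-1}\partial_sc.$$

The equation for $c$ and the Maurer–Cartan identity give

$$\partial_t\big(\mathrm{Ad}_c^{-1}X\big)=\mathrm{Ad}_c^{-1}\big(\dot X-s[u,X]\big),$$

$$\partial_t\big(c^{-1}\partial_sc\big)=\mathrm{Ad}_c^{-1}\,\partial_s\big((\partial_tc)c^{-1}\big)=\mathrm{Ad}_c^{-1}u.$$

Thus $\partial_tw=\mathrm{Ad}_c^{-1}E$, and $w(s,0)=X(0)$. By (6) and (7),

$$|w(s,1)|\le|X(0)|+\int_0^r\frac{M(\rho)\xi(\rho)}{m(\rho)}\,d\rho=\xi(r)-r.$$

We have $a(0,1)=e$. Since $c(1,t)=\sigma(t)\mu^{-1}$, we also have $a(1,1)=\exp(X(1))\sigma(1)\mu^{-1}$. The curve

$$s\longmapsto a(s,1)^{-1}\exp(X(1))\sigma(1)$$

therefore runs from $\exp(X(1))\sigma(1)$ to $\mu$. Its speed is $|w(s,1)|$, so its length is at most $\xi(r)-r$. Finally, integration by parts gives $\int_0^rm-rm(r)=\int_0^r\rho M(\rho)\,d\rho$, and hence $\xi(r)-r=\psi(r)+\lambda|X(0)|/m(r)$. ∎

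**THEOREM 2.3.** *Let $G$ be a Lie group with any norm on $\mathfrak g$, and let $\lambda,M,R,\psi$ be as in (5). Let $\phi$ be of class $C^3$ on $B(\mu,R)$, with a critical point at $\mu$. Suppose that*

$$\mathscr H_\mu(Y,Y)\ge\lambda|Y|^2,\qquad |T_\sigma(Z,X,Y)|\le M(d(\sigma,\mu))\,|Z|\,|X|\,|Y| \tag{8}$$

*for all $\sigma\in B(\mu,R)$ and $X,Y,Z\in\mathfrak g$. Then $\mathcal N$ is defined on $B(\mu,R)$, and*

$$d(\mathcal N(\sigma),\mu)\le\psi(d(\sigma,\mu)). \tag{9}$$

*If $r_0=d(\sigma_0,\mu)\in(0,R)$ and $\psi(r_0)<r_0$, then Algorithm 2.1 converges to $\mu$, with*

$$d(\sigma_{k+1},\mu)\le C\,d(\sigma_k,\mu)^2,\qquad C=\psi(r_0)/r_0^2.$$

*Proof.* Join $\mu$ to a given point of $B(\mu,R)$ by a smooth curve $\sigma(t)$ of length less than $R$, and use the notation of Lemma 2.2. Below, $\mathscr H$ and $T$ are evaluated at $\sigma(t)$, while $M$ and $m$ are evaluated at $\ell(t)$.

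Since $d(\sigma(t),\mu)\le\ell(t)$, the form $T$ has norm at most $M$. For fixed $Y$, integration of $\frac d{dt}\mathscr H(Y,Y)=T(u,Y,Y)$ gives

$$\mathscr H(Y,Y)\ge m|Y|^2. \tag{10}$$

In particular $\mathscr H$ is nonsingular, and $X(t)=X_{\sigma(t)}$ is of class $C^1$. We verify (6) for this $X$.

Differentiating the Newton equation along the curve gives

$$\mathscr H(u,Z)+T(u,Z,X)+\mathscr H(Z,\dot X)=0.$$

For fixed $t$, the first two terms add up to $\tilde u\tilde Zf(\sigma(t))$, where $f=\phi+\widetilde{X(t)}\phi$. The point $\sigma(t)$ is critical for $f$, so (2) allows us to interchange $\tilde u$ and $\tilde Z$ there. Therefore

$$\mathscr H(Z,\dot X+u)=-T(Z,u,X).$$

Also, by (2), $\mathscr H(Z,[u,X])=T(Z,X,u)-T(Z,u,X)$. Consequently

$$\mathscr H(Z,E)=-(1-s)\,T(Z,u,X)-s\,T(Z,X,u). \tag{11}$$

Taking $Z=E$ and using (10), we obtain $m|E|^2\le\mathscr H(E,E)\le M|E||u||X|$. Hence $|E|\le M|u||X|/m$, and

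$$\frac{\mathscr H(E,E)}m\le\left(\frac Mm|u||X|\right)^2. \tag{12}$$

It remains to control the adjoint action. Fix $s\in[0,1]$ and $Y_0\in\mathfrak g$, and put

$$Y(t)=\mathrm{Ad}_{c(s,t)}Y_0,\qquad q(t)=\mathscr H(Y(t),Y(t)).$$

Then $\dot Y=s[u,Y]$, and (2) gives

$$\begin{aligned}
\dot q&=T(u,Y,Y)+s\big(T(Y,u,Y)-T(u,Y,Y)\big)+s\big(T(Y,Y,u)-T(Y,u,Y)\big)\\
&=(1-s)\,T(u,Y,Y)+s\,T(Y,Y,u).
\end{aligned} \tag{13}$$

By (10), $\dot q\ge-M\dot\ell|Y|^2\ge-(M/m)\dot\ell\,q$. This says that $q(t)/m(\ell(t))$ is nondecreasing. Thus

$$|Y_0|^2\le\frac{q(0)}\lambda\le\frac{q(t)}{m(\ell(t))}.$$

For a given $t$, choose $Y_0=\mathrm{Ad}_{c(s,t)}^{-1}E(s,t)$. The last inequality and (12) then give (6).

Apply Lemma 2.2, and let the length of the curve tend to $r=d(\sigma,\mu)$, where $\sigma$ is its endpoint. We obtain

$$d(\mathcal N(\sigma),\mu)\le\psi(r)+\frac{\lambda|X_\mu|}{m(r)}. \tag{14}$$

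So far we have not used that $\mu$ is critical. That assumption gives $X_\mu=0$, which proves (9).

The function $\psi(r)/r^2=m(r)^{-1}\int_0^1tM(tr)\,dt$ is increasing. Hence $\psi(r)\le Cr^2\le(Cr_0)r$ for $r\le r_0$. Since $Cr_0<1$, the remaining assertions follow by induction. ∎

For constant $M$, a Lipschitz Hessian is enough. This is the regularity allowed in Remark 2.7 of Mahony (1996).

**COROLLARY 2.4.** *Let $\lambda,M>0$ and $0<R\le2\lambda/(3M)$. Let $\phi$ be of class $C^2$ on $B(\mu,R)$, with a critical point at $\mu$. Suppose that $\mathscr H_\mu(Y,Y)\ge\lambda|Y|^2$ and*

$$|\mathscr H_\sigma(Z,Y)-\mathscr H_\tau(Z,Y)|\le M\,d(\sigma,\tau)\,|Z|\,|Y|$$

*for all $\sigma,\tau\in B(\mu,R)$ and $Y,Z\in\mathfrak g$. Then Algorithm 2.1 converges quadratically to $\mu$ from every $\sigma_0\in B(\mu,R)$, and its errors satisfy (1).*

*Proof.* Fix $\sigma$ and $R'$ with $r=d(\sigma,\mu)<R'<R$. The form $\mathscr H_\sigma$ is nonsingular because $\lambda-Mr>0$. Let $\chi_\varepsilon$ be smooth probability densities for left Haar measure whose supports shrink to $e$. For small $\varepsilon$, the function

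$$\phi_\varepsilon(\tau)=\int_G\phi(\tau g)\chi_\varepsilon(g)\,dg$$

is defined and smooth on $B(\mu,R')$.

Right translations commute with the fields $\tilde X$ and preserve $d$. The Hessian of $\phi_\varepsilon$ is therefore $M$-Lipschitz, and the first and second derivatives of $\phi_\varepsilon$ converge to those of $\phi$. So $\phi_\varepsilon$ satisfies (8) with the same $M$ and with constants $\lambda_\varepsilon\to\lambda$. Its Newton step at $\mu$ tends to zero, and its Newton image of $\sigma$ tends to $\mathcal N(\sigma)$. Passing to the limit in (14) gives

$$d(\mathcal N(\sigma),\mu)\le \frac{Mr^2}{2(\lambda-Mr)}.$$

The right side is less than $r$ for $0<r<2\lambda/(3M)$, and the induction in Theorem 2.3 applies. ∎

By (3), the ball contains every point $\exp(Q)\mu$ with $|Q|<R$, whether or not $\exp$ is injective on that set. Also by (3), the convergence is quadratic in canonical coordinates. Thus Corollary 2.4 contains Mahony's Lemma 2.5.

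The classical extremal example on the line can be transferred to any group.

**PROPOSITION 2.5.** *Let $G$ be a Lie group of positive dimension, let $|\cdot|$ come from an inner product, and let $\kappa>2/3$. There are a smooth function $\phi$ with a critical point at $e$ and a constant $M>0$ such that (8) holds on $B(e,1/M)$ with $\lambda=1$, while $\mathcal N$ has an orbit of period two in $B(e,\kappa/M)$.*

*Proof.* Identify $\mathfrak g$ with $\mathbb R^n$ by an orthonormal basis $X_1,\dots,X_n$. For $\eta>0$, let $h$ be the odd function with $h'(x)=1+\eta-\sqrt{x^2+\eta^2}$, and put

$$\Phi(x)=\int_0^{x_1}h+\frac12\sum_{i=2}^nx_i^2.$$

The origin is a critical point of $\Phi$ with Hessian $I$, and the third derivative of $\Phi$ has norm at most $1$. Its Euclidean Newton map is the odd map

$$\mathcal N_0(x)=\big(x_1-h(x_1)/h'(x_1),\,0,\dots,0\big).$$

As $\eta\to0$, the first component converges in $C^1$ near $x_1=2/3$ to $-x_1^2/(2(1-x_1))$. At $2/3$ this limit has value $-2/3$ and derivative $-4$. We can therefore fix $\eta$ so small that $\mathcal N_0$ has a cycle $\{p,-p\}$ with $0<|p|<\kappa$, and that the derivative of $\mathcal N_0\circ\mathcal N_0$ at $p$ has one eigenvalue near $16$ and all others zero.

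For small $\varepsilon>0$, define $\phi(\exp(\varepsilon x))=\varepsilon^2\Phi(x)$ for $|x|\le3$, and extend $\phi$ smoothly to $G$. In the coordinates $x$, the group product is $\varepsilon^{-1}\log(\exp(\varepsilon x)\exp(\varepsilon y))$. This extends smoothly to $\varepsilon=0$, where it equals $x+y$. Hence the fields $\varepsilon\tilde X_i$ depend smoothly on $\varepsilon$ and reduce to $\partial/\partial x_i$ at $\varepsilon=0$.

It follows that, near $\pm p$, the Newton map of $\phi$ in these coordinates is a smooth perturbation of $\mathcal N_0$. By the implicit function theorem it has an orbit of period two that tends to $\{p,-p\}$. By (3), this orbit lies within distance $\varepsilon(|p|+o(1))$ of $e$.

It also follows that (8) holds on $\{|x|\le2\}$ with $\lambda=1$ and $M=(1+K\varepsilon)/\varepsilon$, for some $K\ge0$ independent of $\varepsilon$. For small $\varepsilon$ this set contains $B(e,1/M)$, and the orbit lies in $B(e,\kappa/M)$. ∎

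**REMARK 2.6.** The maps $\mathrm{Ad}_{c(s,t)}$ are parallel transports along $\sigma(t)$ for the family of invariant connections that joins the two flat connections of Cartan and Schouten (1926). Identities (11) and (13) show that a single bound on $T$ controls the whole family. This is why the structure constants do not enter (9).

**REMARK 2.7.** Consider an online problem whose costs all satisfy Corollary 2.4 with the same $\lambda$, $M$, and $R=2\lambda/(3M)$. Suppose that the minimizer moves by at most $(2-\sqrt3)\lambda/M$ at each update. For $r=(1-1/\sqrt3)\lambda/M$ one has $r-\psi(r)=(2-\sqrt3)\lambda/M$. So if the initial error is at most $r$, one Newton step per update keeps it at most $r$, on any group.

## 3. AFFINE INVARIANT FORMULATION

In this section the estimate is proved for zeros of maps, under a hypothesis that is affine invariant in the sense of Deuflhard and Heindl (1979). Let $F$ map an open subset of $G$ into a real vector space of dimension $n$, and put $A_\sigma Y=\tilde YF(\sigma)$. The iteration

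$$\sigma_{k+1}=\exp\big(-A_{\sigma_k}^{-1}F(\sigma_k)\big)\sigma_k \tag{15}$$

is, up to the exchange of left and right, one of the methods of Owren and Welfert (2000).

Algorithm 2.1 is a special case. Let $\hat X_1,\dots,\hat X_n$ be a basis of *left* invariant vector fields, and take $F=(\hat X_1\phi,\dots,\hat X_n\phi)$. Left and right invariant fields commute, so the components of $F+\tilde XF$ are $\hat X_i(\phi+\tilde X\phi)$. They vanish exactly when (4) holds. The next theorem therefore applies to nondegenerate critical points of any index, with its hypothesis imposed on this $F$.

**THEOREM 3.1.** *Let $G$ be a Lie group with any norm on $\mathfrak g$, and take $\lambda=1$ in (5). Let $F$ be of class $C^2$ on $B(\mu,R)$, with $F(\mu)=0$ and $A_\mu$ invertible. Suppose that*

$$\big|A_\mu^{-1}\tilde X\tilde YF(\sigma)\big|\le M(d(\sigma,\mu))\,|X|\,|Y|$$

*for all $\sigma\in B(\mu,R)$ and $X,Y\in\mathfrak g$. Then all the conclusions of Theorem 2.3 hold for the iteration (15). In particular, for constant $M=L$ it converges quadratically from every point at distance less than $\min\{R,2/(3L)\}$ from $\mu$.*

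*Proof.* Replacing $F$ by $A_\mu^{-1}F$, we may assume that $F$ takes values in $\mathfrak g$ and that $A_\mu=I$. Take a curve as in the proof of Theorem 2.3, and write $A=A_{\sigma(t)}$. For fixed $Y$, integration of $\frac d{dt}AY=\tilde u\tilde YF$ gives $|AY|\ge m|Y|$. So $X(t)=-A^{-1}F(\sigma(t))$ is defined and of class $C^1$.

Differentiating $F+AX=0$ gives $A(\dot X+u)=-\tilde u\tilde XF$. By (2),

$$AE=-(1-s)\,\tilde u\tilde XF-s\,\tilde X\tilde uF,\qquad\text{so}\qquad |AE|\le M|u||X|.$$

For $Y(t)=\mathrm{Ad}_{c(s,t)}Y_0$, we find in the same way that

$$\frac d{dt}(AY)=(1-s)\,\tilde u\tilde YF+s\,\tilde Y\tilde uF.$$

The norm of the right side is at most $M\dot\ell|Y|\le(M/m)\dot\ell\,|AY|$. Hence $|AY|/m$ is nondecreasing, and $|Y_0|\le|AY(t)|/m$. Choosing $Y_0=\mathrm{Ad}_{c(s,t)}^{-1}E(s,t)$ proves (6). Since $X(0)=0$, Lemma 2.2 gives (9), and convergence follows as before. ∎

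**REMARK 3.2.** Other Euclidean radii are recovered by the choice of $M$. For example, $M(r)=2\gamma/(1-\gamma r)^3$ gives $\psi(r)=\gamma r^2/(1-4\gamma r+2\gamma^2r^2)$ and the radius $(5-\sqrt{17})/(4\gamma)$. We do not pursue refinements that use a second, centered Lipschitz constant.

## 4. SYMMETRIC EIGENVALUE PROBLEM

Let $H_0$ be a real symmetric $N\times N$ matrix, $N\ge2$, and let $D=\mathrm{diag}(1,\dots,N)$. Following Brockett (1991) and Mahony (1996), consider

$$\phi(U)=\mathrm{tr}(DUH_0U^T),\qquad U\in\mathrm O(N).$$

The Lie algebra is the space $\mathrm{Sk}(N)$ of skew symmetric matrices. In this section $\|\cdot\|$ denotes the spectral norm.

As two eigenvalues of $H_0$ approach each other, the Hessian at a critical point becomes singular, and the neighborhood constructed by Mahony shrinks to a point. We show that the true region of convergence does not shrink.

### 4.1. The Newton Equation

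Put $H=UH_0U^T$. For a fixed symmetric matrix $P$,

$$\tilde Z\,\mathrm{tr}(PH)=\mathrm{tr}([P,Z]H)=\mathrm{tr}(Z[H,P]).$$

So $U$ is critical for $\mathrm{tr}(PH)$ exactly when $[P,H]=0$. In particular, $U_*$ is critical for $\phi$ exactly when $U_*H_0U_*^T$ is diagonal. Since $\phi+\tilde X\phi=\mathrm{tr}((D+[D,X])H)$, Algorithm 2.1 becomes

$$\big[D+[D,X_k],\,U_kH_0U_k^T\big]=0,\qquad U_{k+1}=e^{X_k}U_k. \tag{16}$$

This is Mahony's Algorithm 4.3, with the sign of the right side of his equation (14) corrected to agree with his general method.

Fix a critical point $U_*$ and write $V=UU_*^T$. Let $V\circ V$ be the matrix with entries $V_{ij}^2$.

**LEMMA 4.1.** *The Hessian $\mathscr H_U$ is nonsingular if and only if $H_0$ has simple eigenvalues and $V\circ V$ is nonsingular. In that case the Newton step is given by*

$$(V\circ V)y=(1,\dots,N)^T,\qquad (i-j)X_{ij}=\sum_{l=1}^NV_{il}V_{jl}y_l\quad(i\ne j). \tag{17}$$

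*Proof.* The map $X\mapsto[D,X]$ is a bijection from $\mathrm{Sk}(N)$ onto the symmetric matrices with zero diagonal. So $\mathscr H_U$ is singular exactly when some nonzero symmetric matrix with zero diagonal commutes with $H$.

If $H_0$ has a repeated eigenvalue, the symmetric matrices commuting with $H$ form a space of dimension greater than $N$, and such a matrix exists. Otherwise this space consists of the matrices $V\mathrm{diag}(y)V^T$, whose diagonal is $(V\circ V)y$. This proves the criterion. The Newton equation then reads $D+[D,X]=V\mathrm{diag}(y)V^T$, which is (17). ∎

**REMARK 4.2.** Mahony (1996, Remark 4.2) expected simple eigenvalues to be necessary and sufficient for uniqueness of the step. Lemma 4.1 proves necessity, and shows that sufficiency holds precisely where $\det(V\circ V)\neq0$. The equations (17) have the same form as those of Method III of Friedland, Nocedal, and Overton (1987) for inverse eigenvalue problems. Note that they do not contain the eigenvalues of $H_0$.

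### 4.2. A Radius Independent of the Spectrum

For a real $N\times N$ matrix $P$, put $\delta P=[D,P]$. This is a derivation. Subtracting $\frac12(N+1)I$ from $D$ shows that $\|\delta P\|\le(N-1)\|P\|$.

Let $\mathcal SP$ be the matrix with zero diagonal and off-diagonal entries $P_{ij}/(i-j)$. Then $\delta\mathcal SP=\mathcal S\delta P$ is the off-diagonal part of $P$, and has norm at most $2\|P\|$. Comparing entries gives

$$\mathcal SP=\frac{\mathrm i}{2\pi}\int_0^{2\pi}(t-\pi)\,e^{\mathrm itD}Pe^{-\mathrm itD}\,dt,\qquad\text{so}\qquad\|\mathcal SP\|\le\frac\pi2\|P\|.$$

This Fourier argument is classical; see Bhatia, Davis, and McIntosh (1983).

With the spectral norm on $\mathrm{Sk}(N)$, these bounds lead only to a radius of order $1/N$. We use instead two norms of $K$-functional type (Bergh and Löfström, 1976). With $\nu=\sqrt N$, define

$$\|P\|_a=\inf\big\{\|P_1\|+\|\delta P_1\|+\nu\|P_2\|:\ P=P_1+P_2\big\},$$

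$$\|W\|_b=\inf\big\{\|W_1\|+\nu\|W_2\|:\ W=W_1+\delta W_2\big\}.$$

**LEMMA 4.3.** *For all real $N\times N$ matrices $P,P',W$:*

(a) *$\|P\|\le\|P\|_a=\|P^T\|_a\le\nu\|P\|$, $\ \|I\|_a=1$, and $\|\delta P\|_b\le\|P\|_a$.*

(b) *$\|PP'\|_a\le\|P\|_a\|P'\|_a$.*

(c) *$\|PW\|_b$ and $\|WP\|_b$ are at most $\|P\|_a\|W\|_b$.*

(d) *$\|\mathcal SW\|_a\le(2+\pi/2)\|W\|_b$.*

*Proof.* Part (a) follows from the definitions and $\nu\ge1$. For (b), use the decomposition

$$PP'=P_1P_1'+(P_1P_2'+P_2P_1'+P_2P_2')$$

and the Leibniz rule for $\delta$. For (c), write

$$PW=\big(PW_1+P_2\,\delta W_2-(\delta P_1)W_2\big)+\delta(P_1W_2).$$

Since $\|\delta W_2\|\le\nu^2\|W_2\|$, this gives

$$\|PW\|_b\le\|P\|\|W_1\|+\big(\nu\|P_2\|+\|\delta P_1\|+\|P_1\|\big)\,\nu\|W_2\|.$$

Now take infima. The product $WP$ is treated in the same way. For (d), the decomposition $\mathcal SW=\mathcal SW_1+\mathcal S\delta W_2$ gives $\|\mathcal SW\|_a\le(\pi/2+2)\|W_1\|+2\nu\|W_2\|$. ∎

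**THEOREM 4.4.** *Let $H_0$ have simple eigenvalues, and let $U_*$ be any critical point of $\phi$. Suppose that $U_0=e^QU_*$, where $Q\in\mathrm{Sk}(N)$ and*

$$\|Q\|\le\frac1{18\sqrt N}.$$

*Then the iteration (16) is well defined, and for all $k\ge0$,*

$$\|U_k-U_*\|\le\frac19\big(9\sqrt N\,\|Q\|\big)^{2^k}\le\frac19\,2^{-2^k}.$$

*Proof.* Define $F:\mathrm O(N)\to\mathrm{Sk}(N)$ by $F(V)=\mathcal S(V^TDV)$. Then

$$\tilde YF=\mathcal S\big(V^T(\delta Y)V\big),\qquad \tilde X\tilde YF=\mathcal S\big(V^T[\delta Y,X]V\big).$$

In particular $F(I)=0$, and $A_I$ is the identity. The equation $F+\tilde XF=0$ says that $V^T(D+[D,X])V$ is diagonal. Since $U_*H_0U_*^T$ is diagonal with distinct entries, this is equivalent to the Newton equation in (16). So $V_k=U_kU_*^T$ follows the iteration (15) for $F$.

Give $\mathrm{Sk}(N)$ the norm $\|\cdot\|_a$. Along a curve $\dot V=uV$ in $\mathrm O(N)$, Lemma 4.3 gives $\|\dot V\|\le\|u\|_a$ and $\|\dot V\|_a\le\|u\|_a\|V\|_a$. By integration and Gronwall's inequality,

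$$\|V-I\|\le d(V,I),\qquad\|V\|_a\le e^{d(V,I)}. \tag{18}$$

For $d(V,I)<2/27$, Lemma 4.3 therefore yields

$$\|\tilde X\tilde YF(V)\|_a\le(4+\pi)e^{4/27}\|X\|_a\|Y\|_a\le9\|X\|_a\|Y\|_a.$$

Apply Theorem 3.1 with $M=9$ and $R=2/27$. For $r\le1/18$, we have $\psi(r)\le9r^2$. Moreover,

$$d(V_0,I)\le\|Q\|_a\le\sqrt N\|Q\|\le1/18.$$

By induction, $9\,d(V_k,I)\le(9\sqrt N\|Q\|)^{2^k}$. The result follows from (18). ∎

### 4.3. Sharpness and Comparisons

The order $N^{-1/2}$ cannot be improved for any matrix $H_0$ with simple eigenvalues.

**PROPOSITION 4.5.** *For every sufficiently large $N$ there is $Q\in\mathrm{Sk}(N)$ with $\|Q\|<\sqrt{2/N}$ that has the following property. For every $H_0$ with simple eigenvalues and every critical point $U_*$, the iteration (16) started at $e^QU_*$ reaches a point with singular Hessian after one step.*

*Proof.* Let $e_1,\dots,e_N$ be the standard basis and $v=(e_1+e_2)/\sqrt2$. For $\omega\in[0,1]$, put

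$$\varepsilon=\sqrt{2\omega/N},\qquad Q=\varepsilon(ve_N^T-e_Nv^T),\qquad V=e^Q.$$

Then $\|Q\|=\varepsilon$, and $V$ agrees with $I$ outside the $3\times3$ block with indices $1,2,N$. All estimates below are uniform in $\omega$.

In this block, $V_{iN}=-V_{Ni}=(\sin\varepsilon)/\sqrt2$ for $i=1,2$, and the other entries differ from those of $I$ by $O(1/N)$. Hence $V\circ V=I+O(1/N)$. For large $N$, the first step is therefore defined and continuous in $\omega$, and $y_j=j+O(1)$ in (17). The step $X$ is supported on the same block, and (17) gives

$$-X_{12}=\tfrac12(\sin^2\varepsilon)\,y_N+O(1/N)=\omega+O(1/N),\qquad X_{1N},X_{2N}=O(N^{-1/2}).$$

Thus $V_1=e^XV$ agrees with $I$ outside the block, and within it differs by $O(N^{-1/2})$ from a rotation through $\omega$ in the $(1,2)$ plane. Consequently

$$\det(V_1\circ V_1)=\cos^4\omega-\sin^4\omega+O(N^{-1/2})=\cos2\omega+O(N^{-1/2}).$$

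This determinant equals $1$ at $\omega=0$ and, for large $N$, is negative at $\omega=1$. It vanishes at some $\omega\in(0,1)$, and Lemma 4.1 completes the proof. ∎

**REMARK 4.6.** For comparison, the convergence theorem of Ogita and Aishima (2018) for eigenvector refinement with simple eigenvalues requires an initial error bounded by a multiple of the smallest gap divided by $N\|H_0\|$. Theorem 4.4 has no such restriction. It is a statement about exact arithmetic, however: when gaps are small, the linear system in (16) is ill conditioned.

## REFERENCES

Argyros, I. K. and Hilout, S. 2015. Enlarging the convergence ball of Newton's method on Lie groups, *J. Numer. Anal. Approx. Theory* 44(1):11–24.

Bergh, J. and Löfström, J. 1976. *Interpolation Spaces: An Introduction*, Springer-Verlag, Berlin.

Bhatia, R., Davis, C., and McIntosh, A. 1983. Perturbation of spectral subspaces and solution of linear operator equations, *Linear Algebra Appl.* 52/53:45–67.

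Brockett, R. W. 1991. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146:79–91.

Cartan, É. and Schouten, J. A. 1926. On the geometry of the group-manifold of simple and semi-simple groups, *Proc. Akad. Wetensch. Amsterdam* 29:803–815.

Dedieu, J.-P., Priouret, P., and Malajovich, G. 2003. Newton's method on Riemannian manifolds: Covariant alpha theory, *IMA J. Numer. Anal.* 23:395–419.

Deuflhard, P. and Heindl, G. 1979. Affine invariant convergence theorems for Newton's method and extensions to related methods, *SIAM J. Numer. Anal.* 16:1–10.

Ferreira, O. P. and Silva, R. C. M. 2012. Local convergence of Newton's method under a majorant condition in Riemannian manifolds, *IMA J. Numer. Anal.* 32:1696–1713.

Friedland, S., Nocedal, J., and Overton, M. L. 1987. The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.* 24:634–667.

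He, J., Wang, J., and Yao, J.-C. 2013. Local convergence of Newton's method on Lie groups and uniqueness balls, *Abstr. Appl. Anal.* 2013, Article 367161.

Li, C., Wang, J.-H., and Dedieu, J.-P. 2009. Smale's point estimate theory for Newton's method on Lie groups, *J. Complexity* 25:128–151.

Mahony, R. E. 1996. The constrained Newton method on a Lie group and the symmetric eigenvalue problem, *Linear Algebra Appl.* 248:67–89.

Mahony, R. and Manton, J. H. 2002. The geometry of the Newton method on non-compact Lie groups, *J. Global Optim.* 23:309–327.

Manton, J. H. 2015. A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds, *Numer. Math.* 129:91–125.

Ogita, T. and Aishima, K. 2018. Iterative refinement for symmetric eigenvalue decomposition, *Japan J. Indust. Appl. Math.* 35:1007–1035.

Owren, B. and Welfert, B. 2000. The Newton iteration on Lie groups, *BIT* 40:121–145.

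Rheinboldt, W. C. 1978. An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.* 3:129–142.

Traub, J. F. and Woźniakowski, H. 1979. Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.* 26:250–258.

Wang, J.-H. and Li, C. 2011. Kantorovich's theorems for Newton's method for mappings and optimization problems on Lie groups, *IMA J. Numer. Anal.* 31:322–347.

Wang, X. 2000. Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* 20:123–134.
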